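# INVERSE CENTER LOCATION ON A GENERAL NETWORK: A BICRITERIA APPROXIMATION SCHEME FOR COMPARABLE COSTS AND FULLY REDUCIBLE EDGES

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper studies the inverse center location problem on an arbitrary undirected network. Suppose that edge weights may be reduced to zero and that the unit modification costs are within a constant factor of each other. For every fixed $\varepsilon>0$, we find in polynomial time a modification that costs at most $1+\varepsilon$ times the optimum and brings the radius of the given vertex within a factor $1+\varepsilon$ of the smallest radius. Unless P = NP, neither assumption can be dropped. Under the same assumptions, the scheme extends to the inverse median, convex ordered median and absolute center problems, and to the inverse $p$-center problem with fixed $p$. For equal costs and no bounds, an exact center can be obtained within a factor $11|E|$ of the optimal cost, while a factor $|E|^{1-\delta}$ is NP-hard to achieve.

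**Key words** Approximation scheme, center location, inverse optimization, Steiner arborescence.

## 1 Introduction

A center of a network is a vertex whose largest distance to the other vertices is as small as possible. It is the natural site for an emergency facility. An existing facility is seldom movable, however, and it may cease to be central when travelling times change. One then looks for the cheapest adjustment of the travelling times that makes it central again. This is the inverse center location problem; see [1] for its place in inverse optimization.

The problem is defined as follows. Let $G=(V,E,w)$ be a connected simple undirected graph with $n\ge2$ vertices and positive weights, and let $s\in V$. For nonnegative weights $w'$, let $d_{w'}$ be the shortest path distance and $R_{w'}(v)=\max_x d_{w'}(v,x)$ the *radius* of $v$. Put
$$R_{w'}=R_{w'}(s),\qquad r_{w'}=\min_{v\in V}R_{w'}(v).$$
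We seek weights $w^*$ such that

a) $R_{w^*}=r_{w^*}$;

b) $w(e)-b^-(e)\le w^*(e)\le w(e)+b^+(e)$ for all $e\in E$; and

c) the cost $C(w^*)=C^+(w^*)+C^-(w^*)$ is minimum, where
$$C^+(w^*)=\sum_{e}c^+(e)\,(w^*(e)-w(e))_+,\qquad C^-(w^*)=\sum_{e}c^-(e)\,(w(e)-w^*(e))_+.$$

Here $t_+=\max\{t,0\}$, $0\le b^-\le w$, $0\le b^+\le\infty$, and all finite data are rational. Weights satisfying b) are *admissible*, and OPT is the minimum cost. The unit costs are positive and scaled so that the smallest equals 1. We put $\kappa=\max_e c^-(e)$. The edges are *fully reducible* if $b^-=w$, and there are *no bounds* if also $b^+\equiv\infty$. We call $s$ *$\varepsilon$-central* under $w'$ if $R_{w'}\le(1+\varepsilon)r_{w'}$.

Cai, Yang and Zhang [2] proved that the inverse center problem is NP-hard, and later algorithms were confined to special networks. Yang and Zhang [3] solved it on trees in $O(n^2\log n)$ time when weights stay positive. Alizadeh and Burkard [4] gave further algorithms on trees, and Nguyen [5] treated the absolute center on cycles. The inverse median problem is NP-hard on general graphs [6], and the inverse convex ordered median problem is NP-hard even on trees [7]. To our knowledge, no approximation scheme was known for any of these problems on general networks.

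In this paper we remove the restriction on the network. If the edges are fully reducible, we make $s$ $\varepsilon$-central at cost at most $(1+\varepsilon)\mathrm{OPT}$ in time $n^{\mathrm{poly}(\kappa/\varepsilon)}$. This covers the case of equal costs and no bounds, whose hardness motivated the restriction to trees in [3]. An optimal modification may involve almost all edges, so it cannot be guessed. We show that the *distances* it produces can be guessed approximately, and that weights of no greater cost can be rebuilt from the guess.

Several ingredients are standard. The greedy choice of paths in Section 2 is in the spirit of weak regularity [8]. Lengthening shortest paths by linear programming goes back to [9], layered networks for trees of bounded depth are used in [10], and covering reductions for center improvement appear in [11].

Section 2 enumerates the distances, and Section 3 recovers weights from them. Section 4 derives the approximation scheme, and Section 5 carries it over to other location criteria. Section 6 treats exact centers and proves the lower bounds. Section 7 concludes. Running times omit a factor polynomial in the input length.

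## 2 Enumeration of the Modified Distances

In Sections 2 and 3 the bounds and costs are arbitrary. An edge is written $[x,y]$, paths are simple, and $f(Q)$ is the sum of a function $f$ over the edges of $Q$.

All unit costs are at least 1. Hence, for every admissible $w'$ and every path $Q$,
$$w(Q)-C^-(w')\le w'(Q)\le w(Q)+C^+(w').\tag{1}$$

**Assertion 1** $\mathrm{OPT}\ge R_w-r_w$.

*Proof* If $w^*$ satisfies a) and b), then (1) gives $R_w-C^-(w^*)\le R_{w^*}=r_{w^*}\le r_w+C^+(w^*)$. ∎

Fix a positive rational $\Lambda\ge R_w$. Let $W(\Lambda)$ be the set of admissible $w^*$ with $C(w^*)\le\Lambda$, whether or not they satisfy a). We abbreviate $d_{w^*}$ to $d^*$.

To *mark a path with spacing $\beta$*, mark its first vertex and then each vertex lying more than $\beta$ beyond the previous mark. Every vertex of the path is then within $\beta$ of a mark. If $j$ is a positive integer, a path of length at most $j\beta$ receives at most $j$ marks.

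**Assertion 2** *Let $K$ be a positive integer and $\eta=\Lambda/K$. In time $n^{\mathrm{poly}(K)}$ one can list matrices $D$ such that, for each $w^*\in W(\Lambda)$, one of them satisfies*
$$d^*(x,y)-\eta\le D(x,y)\le d^*(x,y)\qquad\text{for all }x,y\in V.\tag{2}$$

*Proof* Fix $w^*\in W(\Lambda)$. Put $\ell=12K$, $\beta=\Lambda/\ell$ and $\mu(e)=|w^*(e)-w(e)|$, so that $\mu(E)\le\ell\beta$. Call a path *short* if its $w$-length is at most $4\Lambda$. By (1), $d^*\le2\Lambda+C^+(w^*)\le3\Lambda$. By (1) again, every $w^*$-shortest path is short.

First, we locate the modification. Start with $H=\emptyset$. While some short path $Q$ has $\mu(Q\setminus H)>\beta$, add its edges to $H$. Fewer than $\ell$ paths are added, and afterwards
$$\mu(Q\setminus H)\le\beta\qquad\text{for every short path }Q.\tag{3}$$
Mark the added paths with spacing $\beta$ under $w$. Let $Z$ consist of $s$ and the marks, so that $|Z|\le4\ell^2$. The set $U=\{v: d_w(v,Z)\le\beta\}$ contains both ends of every edge of $H$.

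Second, we split $U$ into clusters that remain small under $w^*$. Let $F$ be a $w$-shortest path forest rooted at $Z$ and spanning $U$, chosen by a fixed rule. While $F$ has a downward path $Q$ with $\mu(Q)>\beta$, choose one whose first edge $e$ is deepest. Put $e$ into a set $X$, and set aside $e$ and the subtree below it. Each step sets aside more than $\beta$ of $\mu$, so $|X|<\ell$.

Delete $X$ from the original forest. Let $U_1,U_2,\dots$ be the vertex sets of the at most $5\ell^2$ components, and $z_1,z_2,\dots$ their top vertices. By the choice of deepest edges, every downward path in a component has $\mu$-value at most $\beta$. Its $w$-length is also at most $\beta$. Therefore
$$d^*(v,z_i)\le2\beta\qquad\text{for }v\in U_i.\tag{4}$$

Third, we estimate the distances. Let $m_{ij}$ be $d^*(z_i,z_j)$ rounded down to a multiple of $\beta$. Let $d_0$ be the $w$-distance, possibly infinite, after all edges with both ends in $U$ are deleted. Define
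$$\Delta(x,y)=\min\Big\{d_0(x,y),\ \min_{i,j}\big[d_0(x,U_i)+m_{ij}+d_0(U_j,y)\big]\Big\}.$$

Let $Q$ be a $w^*$-shortest path from $x$ to $y$. If $Q$ misses $U$, then (3) gives $d_0(x,y)\le d^*(x,y)+\beta$. Otherwise let $x'\in U_i$ and $y'\in U_j$ be its first and last vertices in $U$. The parts before $x'$ and after $y'$ contain no deleted edge, and so no edge of $H$. By (3) and (4),
$$d_0(x,U_i)+d_0(U_j,y)\le d^*(x,x')+d^*(y',y)+\beta,\qquad m_{ij}\le d^*(x',y')+4\beta.$$
In both cases $\Delta(x,y)\le d^*(x,y)+5\beta\le4\Lambda$.

Consequently the one or two $d_0$-paths that attain $\Delta(x,y)$ are short. They avoid $H$, so by (3) each is longer by at most $\beta$ under $w^*$. With (4) and the rounding error, this gives
$$d^*(x,y)\le\Delta(x,y)+2\beta+4\beta+\beta.$$
As $12\beta=\eta$, the matrix $D=\Delta-5\beta$ satisfies (2).

Finally, $D$ depends on $w^*$ only through $Z$, $X$ and $(m_{ij})$. There are $n^{O(\ell^2)}(3\ell+1)^{25\ell^4}$ choices of these data, and we list the matrix for each. ∎

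## 3 Recovering Weights from Distances

Let $q$ be a positive integer, and put
$$\theta=\Lambda/q,\qquad K=34q^2,\qquad \eta=\Lambda/K=\theta/(34q).$$
Fix $w^*\in W(\Lambda)$ and a matrix $D$ satisfying (2). Write $h(v)=d^*(s,v)$. We first lengthen edges at cost at most $C^+(w^*)$, and then shorten edges at cost at most $C^-(w^*)$.

The lengthening is found by the linear program
$$\begin{aligned}\min\ &\sum_e c^+(e)(u(e)-w(e))\\ \text{s.t.}\ & w(e)\le u(e)\le w(e)+b^+(e), && e\in E,\\ &|f_x(y)-f_x(z)|\le u([y,z]), && x\in V,\ [y,z]\in E,\\ &f_x(y)-f_x(x)\ge D(x,y), && x,y\in V.\end{aligned}\tag{5}$$
Potentials $f_x$ satisfying the last two lines exist exactly when $d_u\ge D$. Hence $\max\{w,w^*\}$ is feasible, and an optimal solution $u$ satisfies
$$C(u)\le C^+(w^*),\qquad d_u\ge d^*-\eta.\tag{6}$$

Under $u$, some vertices may be too far from $s$. The next assertion confines the necessary shortening to a few thin regions. Let $T^*$ be a $w^*$-shortest path tree rooted at $s$.

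**Assertion 3** *There are $k\le2q$ paths $P_1,\dots,P_k$ of $T^*$ starting at $s$, and sets $Z_i\subseteq V(P_i)$ with $|Z_i|\le3K$, such that the sets $V_i=\{v:d_u(v,Z_i)\le\eta\}$ satisfy:*

i) $V(P_i)\subseteq V_i$;

ii) *for each $v\in V$ there is $a\in\bigcup_iV_i$ with $h(a)+d_u(a,v)\le h(v)+\theta/2$;*

iii) *$d^*(x,y)\le|h(x)-h(y)|+8\eta$ whenever $x,y\in V_i$.*

*Proof* Put $\nu=(u-w^*)_+$. Then $\nu(E)\le C(u)+C^-(w^*)\le\Lambda$. Begin with the one-vertex path $s$. While some path of $T^*$ starting at $s$ has $\nu$-value more than $\theta/2$ outside the chosen paths, choose it too. At most $2q$ paths are chosen in all.

Each chosen path has $u(P_i)\le w^*(P_i)+\nu(P_i)\le3\Lambda$. Let $Z_i$ be its marks with spacing $\eta$ under $u$. Then $|Z_i|\le3K$, and i) holds.

For ii), let $a$ be the last vertex of the tree path from $s$ to $v$ that lies on a chosen path. The rest of this path has $w^*$-length $h(v)-h(a)$ and $\nu$-value at most $\theta/2$.

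For iii), (6) provides $x',y'\in Z_i$ within $d^*$-distance $2\eta$ of $x,y$, respectively. They lie on one shortest path from $s$, so
$$d^*(x,y)\le|h(x')-h(y')|+4\eta\le|h(x)-h(y)|+8\eta.\qquad∎$$

We call the sets $V_i$ *corridors*. Let $A$ be the set of edges with both ends in a common corridor.

Construct an auxiliary directed network as follows. Its nodes are the pairs $(v,t)$, where $v\in V$ and the *label* $t$ is a nonnegative multiple of $\eta/n$ with $D(s,v)\le t\le D(s,v)+2\eta$. There are $O(n^2)$ nodes, $(s,0)$ is one of them, and each node $(v,t)$ satisfies
$$h(v)-\eta\le t\le h(v)+2\eta.\tag{7}$$
There is an arc from $(x,t)$ to $(y,t')$ if $e=[x,y]\in A$ and $t'-t\ge w(e)-b^-(e)$. Its cost is $c^-(e)\,(w(e)-(t'-t))_+$. Labels never decrease along an arc.

Let $B$ be a cheapest arborescence rooted at $(s,0)$ that contains some node $(z,t)$ for each $z\in\bigcup_iZ_i$.

**Assertion 4** *$B$ exists, costs at most $C^-(w^*)$, and can be computed from $D$, $u$ and the sets $Z_i$ in time $2^{O(q^3)}$.*

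*Proof* On the tree $\bigcup_iP_i$, round each $w^*(e)$ up to a multiple of $\eta/n$. Label each vertex $v$ of this tree by its rounded depth. The label lies between $h(v)$ and $h(v)+\eta$, so by (2) it defines a node. The tree edges belong to $A$ by Assertion 3 i), and they define arcs of total cost at most $C^-(w^*)$.

To compute $B$, add for each $z$ a terminal, entered at zero cost from all nodes $(z,t)$. In a digraph with nonnegative costs, a cheapest arborescence from a root to $j$ terminals can be found in $3^j$ times polynomial time [12, 13]. Here $j\le6qK$. ∎

If we gave each edge used by $B$ the weight $t'-t$, a path that repeatedly enters and leaves these edges could accumulate many small gains. To prevent this, we take the weights from a single potential. Define
$$\pi(v)=\min\{t+d_u(y,v): (y,t)\text{ is a node of }B\}.$$
Then $\pi(s)=0$, and $|\pi(x)-\pi(y)|\le u([x,y])$ on every edge. Call an arc of $B$ from $(x,t)$ to $(y,t')$ *tight* if $\pi(y)=t'$. Set
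$$w'([x,y])=\begin{cases}|\pi(x)-\pi(y)|,&\text{if }[x,y]\text{ underlies a tight arc},\\ u([x,y]),&\text{otherwise.}\end{cases}$$

**Assertion 5** *$w'$ is admissible and $C(w')\le C(w^*)$. Moreover, $d_{w'}(x,y)\ge|\pi(x)-\pi(y)|$ and $d_{w'}(s,y)\le\pi(y)$ for all $x,y\in V$.*

*Proof* We have $w'\le u$, so the upper bounds hold and $C^+(w')\le C(u)\le C^+(w^*)$. If $e$ underlies a tight arc from $(x,t)$ to $(y,t')$, then $\pi(x)\le t$, and so
$$w'(e)=\pi(y)-\pi(x)\ge t'-t\ge w(e)-b^-(e).\tag{8}$$
Thus the lower bounds hold, and the reduction of $e$ costs no more than that arc. By Assertion 4, $C^-(w')\le C^-(w^*)$.

Every edge has $w'([x,y])\ge|\pi(x)-\pi(y)|$, which gives the first distance inequality.

We prove the second first for the nodes $(y,t)$ of $B$, by induction. Order them by label, breaking ties by depth in $B$, so that parents precede children. The claim is clear for the root.

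Case 1. $\pi(y)=t$. The arc from the parent $(x,t_0)$ is tight. By induction and (8), $d_{w'}(s,y)\le\pi(x)+w'([x,y])=\pi(y)$.

Case 2. $\pi(y)<t$. Then $\pi(y)=t_0+d_u(y_0,y)$ for a node $(y_0,t_0)$ of $B$ with $t_0<t$. By induction and $w'\le u$,
$$d_{w'}(s,y)\le\pi(y_0)+d_u(y_0,y)\le t_0+d_u(y_0,y)=\pi(y).$$

Once the induction is complete, this last calculation applies to every $y\in V$. ∎

**Assertion 6** *For all $v,x,y\in V$,*
$$d_{w'}(s,v)\le d^*(s,v)+\theta,\qquad d_{w'}(x,y)\ge d^*(x,y)-\theta.\tag{9}$$

*Proof* By (6), (7) and the triangle inequality, $\pi(v)\ge h(v)-2\eta$ for every $v$. If $v\in V_i$, take $z\in Z_i$ with $d_u(v,z)\le\eta$. Since $B$ contains a node $(z,t)$, we get $\pi(v)\le h(z)+3\eta\le h(v)+5\eta$. Thus
$$h(v)-2\eta\le\pi(v)\le h(v)+5\eta\qquad\text{on every corridor.}\tag{10}$$

Given $v$, take $a$ from Assertion 3 ii). By Assertion 5 and (10),
$$d_{w'}(s,v)\le\pi(a)+d_u(a,v)\le h(v)+5\eta+\theta/2\le h(v)+\theta.$$

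For the second inequality, suppose first that $x$ and $y$ lie in a common corridor. Assertion 5, (10) and Assertion 3 iii) give
$$d_{w'}(x,y)\ge|h(x)-h(y)|-7\eta\ge d^*(x,y)-15\eta.\tag{11}$$

In general, follow a $w'$-shortest path from $x$ to $y$ until its first edge in $A$. This edge lies in some corridor $V_i$. Take as one piece the subpath from the beginning of this edge to the last vertex of the path in $V_i$, and continue in the same way from there. No corridor is used twice.

The path is thereby split into at most $k$ pieces covered by (11), and at most $k+1$ pieces with no edge in $A$. On the latter $w'=u$, so (6) applies. The total length is at least $d^*(x,y)-(16k+1)\eta\ge d^*(x,y)-\theta$. ∎

The construction of $w'$ uses only $D$ and $Z_1,\dots,Z_k$. We run it for every matrix of Assertion 2 and each of the $n^{O(q^3)}$ choices of these sets, discarding runs that fail to produce admissible weights. This proves the following theorem.

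**Theorem 1** *Let the bounds and costs be arbitrary, $\Lambda\ge R_w$, and $\theta=\Lambda/q$. In time $n^{\mathrm{poly}(q)}$ one can list admissible weight functions such that, for each $w^*\in W(\Lambda)$, some listed $w'$ satisfies (9) and*
$$C(w')\le C(w^*),\qquad R_{w'}\le R_{w^*}+\theta,\qquad r_{w'}\ge r_{w^*}-\theta.\tag{12}$$

## 4 Polynomial Approximation Scheme

In Sections 4 and 5 the edges are fully reducible and $0<\varepsilon\le1$. The zero weights satisfy a) and b), so an optimal solution exists by compactness.

Theorem 1 leaves two difficulties. The optimal cost may be much larger than $R_w$. Also, the optimal radius may be much smaller than $R_w$, so that an additive error is too large. One procedure handles both. Put $\Gamma=\kappa/\varepsilon$.

**Assertion 7** *From any admissible $w'$ one can compute in polynomial time an admissible $w''\le w'$ under which $s$ is $\varepsilon$-central, with $C(w'')\le C(w')+\Gamma R_{w'}$. If $s$ is already $\varepsilon$-central under $w'$, then $w''=w'$.*

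*Proof* Let $R$ and $r$ refer to the current weights. While $R>(1+\varepsilon)r$, choose a center $x$ and reduce all weights on a shortest path from $s$ to $x$ to zero. This path has positive length, so there are at most $|E|$ rounds.

In one round the total reduction is at most $r<(R-r)/\varepsilon$, and the radius of $s$ falls from $R$ to at most $r$. The reductions of all rounds therefore sum to at most $R_{w'}/\varepsilon$. Each unit of reduction adds at most $\kappa$ to the cost. ∎

We call $w''$ the *repair* of $w'$. The scheme is as follows.

**Step 1** If $s$ is $\varepsilon$-central under $w$, return $w$.

**Step 2** Compute the list of Theorem 1 with $\Lambda=\Gamma R_w$ and $q=\lceil8\Gamma^2/\varepsilon^3\rceil$.

**Step 3** Repair $w$ and every listed function, and return the cheapest result.

The output always makes $s$ $\varepsilon$-central. To bound its cost, suppose that Step 1 does not return. By Assertion 1,
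$$\mathrm{OPT}\ge R_w-r_w>\varepsilon R_w/2.\tag{13}$$
Put $\rho=\varepsilon^2R_w/(2\Gamma)$, so that $\theta\le\varepsilon\rho/4$. If $\mathrm{OPT}\le\Lambda$, then (12) provides a listed $w'$ with
$$C(w')\le\mathrm{OPT},\qquad R_{w'}-r_{w'}\le2\theta\le\varepsilon\rho/2.\tag{14}$$
There are three cases.

Case 1. $\mathrm{OPT}>\Lambda$. The repair of $w$ costs at most $\Gamma R_w<\mathrm{OPT}$.

Case 2. $\mathrm{OPT}\le\Lambda$ and $R_{w'}\ge\rho$. By (14), $r_{w'}\ge(1-\varepsilon/2)R_{w'}\ge R_{w'}/(1+\varepsilon)$. So $w'$ is its own repair, and it costs at most OPT.

Case 3. $\mathrm{OPT}\le\Lambda$ and $R_{w'}<\rho$. The repair of $w'$ costs at most $\mathrm{OPT}+\Gamma\rho$. By (13), this is at most $(1+\varepsilon)\mathrm{OPT}$.

An additive guarantee needs no excess cost at all. In Step 3, return instead the cheapest function $\bar w$ with $R_{\bar w}-r_{\bar w}\le\varepsilon R_w$ among the listed functions and the repair of $w$. The repair of $w$ qualifies in Case 1, and $w'$ qualifies otherwise. We have proved our main result.

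**Theorem 2** *On any connected undirected network with fully reducible edges, one can compute in time $n^{\mathrm{poly}(\kappa/\varepsilon)}$:*

i) *admissible weights $\hat w$ with $C(\hat w)\le(1+\varepsilon)\mathrm{OPT}$ and $R_{\hat w}\le(1+\varepsilon)r_{\hat w}$;*

ii) *admissible weights $\bar w$ with $C(\bar w)\le\mathrm{OPT}$ and $R_{\bar w}\le r_{\bar w}+\varepsilon R_w$.*

**Remark 1** For arbitrary bounds and costs, ii) still holds whenever $\mathrm{OPT}\le\lambda R_w$ for a given $\lambda\ge1$. Apply Theorem 1 with $\Lambda=\lambda R_w$ and $q=\lceil2\lambda/\varepsilon\rceil$. The time is $n^{\mathrm{poly}(\lambda/\varepsilon)}$.

## 5 Other Location Criteria

For another location criterion, let $R_{w'}$ be the objective value of the given location and $r_{w'}$ the best objective value. The inverse problem and $\varepsilon$-centrality are defined as before. The proof of Theorem 2 uses only Assertion 1, Assertion 7 with some $\Gamma\ge1$, and a list satisfying (12). We verify these three facts in three cases.

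**Case A. Monotone norms.** Let $N$ be a seminorm on $\mathbb R^V$ that is monotone on nonnegative vectors, is computable in polynomial time, and is scaled so that $N(1,\dots,1)=1$. Give a vertex $x$ the objective value $N(d_{w'}(x,\cdot))$. This includes the vertex-weighted center and median, the $k$-centrum, and the convex ordered median.

Assertion 1 again follows from (1). If $x$ is an optimal vertex, applying $N$ to $d_{w'}(s,x)\le d_{w'}(s,\cdot)+d_{w'}(x,\cdot)$ gives
$$d_{w'}(s,x)\le R_{w'}+r_{w'}.\tag{15}$$
When $R>(1+\varepsilon)r$, we have $R+r\le3(R-r)/\varepsilon$. So Assertion 7 holds with $\Gamma=3\kappa/\varepsilon$.

For (12), we must allow for vertices very far from $s$. Put $L=8q\Lambda$ and $U=\{v:d_w(s,v)\le L\}$. Let $G'$ be the subgraph induced by the vertices within $w$-distance $3L$ of $s$. Apply Theorem 1 to $G'$ with $3L$ and $48q^2$ in place of $\Lambda$ and $q$. The accuracy is then $\theta/2$. Extend the listed functions by $w$ outside $G'$, and let $w'$ correspond to the restriction of $w^*\in W(\Lambda)$. Then $C(w')\le C(w^*)\le\Lambda$.

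By (1), a $w'$-shortest or $w^*$-shortest path between vertices of $U$ has $w$-length at most $2L+\Lambda$, so it lies in $G'$. Hence (9) holds in $G$ for vertices of $U$, with error $\theta/2$. For all other pairs, $|d_{w'}-d^*|\le2\Lambda$. The indicator vector of $V\setminus U$ has $N$-value at most $R_w/L\le1/(8q)$, so these pairs contribute at most $\theta/4$ to the error.

Thus $R_{w'}\le R_{w^*}+\theta$, and every $x\in U$ has objective value at least $r_{w^*}-\theta$ under $w'$. By (1) and (15), an optimal vertex under $w'$ is within $w$-distance $2R_{w'}+\Lambda\le5\Lambda$ of $s$. It therefore belongs to $U$, and (12) follows.

**Case B. The $p$-center.** A set $S$ of $p$ vertices is given, and a set $X$ of $p$ vertices has objective value $\max_vd_{w'}(X,v)$. Assertion 1 follows from (1).

In a repair round, find an optimal $X$ by enumeration in time $n^{O(p)}$. Reduce to zero a shortest path from each $x\in X$ to $S$. The reduction is at most $pR\le2p(R-r)/\varepsilon$, and the value of $S$ falls to at most $r$. So $\Gamma=2p\kappa/\varepsilon$ suffices.

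For (12), join a new vertex $s$ to all of $S$ by edges of weight $\Lambda$ with $b^+=b^-=0$. Apply Theorem 1 with $2\Lambda$ and $2q$. Distances from $s$ exceed distances from $S$ by exactly $\Lambda$, so $R_{w'}\le R_{w^*}+\theta$. Paths through $s$ have length at least $2\Lambda$, so the distances in $G$ satisfy $d_{w'}\ge\min\{d^*,2\Lambda\}-\theta$. Since $r_{w^*}\le R_{w^*}\le2\Lambda$, this gives $r_{w'}\ge r_{w^*}-\theta$.

**Case C. The absolute center.** Now $r_{w'}$ is the smallest radius of any point of the network, including interior points of edges. An optimal point can be computed in polynomial time [14]. Assertion 1 follows by keeping a point at the same relative position on its edge.

In a repair round, reduce the last edge only by the part that the path traverses. Each round divides $R$ by more than $1+\varepsilon$. If the procedure has not stopped after $\lceil2\varepsilon^{-1}\ln n\rceil$ rounds, then $R\le R_{w'}/n$. In that event reduce a whole shortest path tree to zero, at cost at most $\kappa R_{w'}$. So $\Gamma=2\kappa/\varepsilon$ suffices.

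For (12), let $w'$ satisfy (9), and let a point $o$ divide $[x,y]$ into parts of $w'$-lengths $t_1$ and $t_2$. Then $t_1+t_2\ge d^*(x,y)-\theta$. Hence some point $o^*$ on a $w^*$-shortest path from $x$ to $y$ is within $t_1+\theta$ of $x$ and within $t_2+\theta$ of $y$. By (9), $d^*(o^*,v)\le d_{w'}(o,v)+2\theta$ for all $v\in V$. Applying Theorem 1 with $2q$ therefore gives (12).

**Theorem 3** *On any connected undirected network with fully reducible edges, both conclusions of Theorem 2 hold for the criteria of Cases A, B and C. The running time is $n^{\mathrm{poly}(\kappa/\varepsilon)}$ in Cases A and C, and $n^{\mathrm{poly}(p\kappa/\varepsilon)}$ in Case B.*

## 6 Exact Centers and Lower Bounds

We return to the vertex center, and first ask what can be achieved if $s$ must become an exact center. Put $R=R_w$ and $g=R_w-r_w$.

**Assertion 8** *If there are no bounds, $s$ can be made a center in polynomial time by changing each weight by at most $11g$.*

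*Proof* Let $T$ be a $w$-shortest path tree rooted at $s$. If $R\le3g$, reduce $T$ to zero. Otherwise put
$$\Phi(t)=\min\{(t-g)_+,\ R-3g\}.$$
Reweight $T$ so that a vertex of depth $t$ gets depth $\Phi(t)$, and add $11g$ to every other edge. A tree edge loses at most $3g$, a tree path loses at most $6g$, and the new radius of $s$ is at most $R-3g$. It remains to find, for each vertex $x$, a vertex $y$ at new distance at least $R-3g$.

Let $\alpha=d_w(s,x)$. If $\alpha\ge R-2g$, take $y=s$. Otherwise take a vertex $y$ farthest from $x$ under $w$, so that $d_w(x,y)\ge R-g$. In both cases, a path from $x$ to $y$ with $j\ge1$ edges outside $T$ has new length at least
$$R-2g+11gj-6g(j+1)\ge R-3g.$$

Consider finally the tree path. If $\alpha\ge R-2g$, its new length is $\Phi(\alpha)=R-3g$. Otherwise let $\beta$ and $\gamma$ be the old depths of $y$ and of the lowest common ancestor of $x$ and $y$. Then $\alpha+\beta-2\gamma\ge R-g$, and the new length is $\Phi(\alpha)+\Phi(\beta)-2\Phi(\gamma)$.

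If $\beta<R-2g$, this is at least $\alpha+\beta-2g-2\gamma\ge R-3g$. If $\beta\ge R-2g$, then $\Phi(\beta)=R-3g$. Moreover, $\beta\le R$ gives $\alpha-g\ge2(\gamma-g)$, and hence $\Phi(\alpha)\ge2\Phi(\gamma)$. ∎

Together with Assertion 1, this gives the next theorem.

**Theorem 4** *With equal costs and no bounds, one can make $s$ an exact center in polynomial time at cost at most $11|E|\cdot\mathrm{OPT}$.*

A single construction shows that this ratio is nearly the best possible and that the assumptions of Theorem 2 are needed.

Let $\mathcal P$ and $\mathcal Q$ be nonempty families of nonempty subsets of a set $I$. Call $J\subseteq I$ *good* if it meets every member of $\mathcal P$ and contains no member of $\mathcal Q$. For $\mathcal P=\mathcal Q$, deciding whether a good set exists is the NP-complete Set Splitting problem [15].

Fix integers $L\ge2$ and $M\ge1$. Take vertices $s,y,z$ and $a_i$ for $i\in I$. Take also $M$ copies of a vertex $v_P$ for each $P\in\mathcal P$, and $M$ copies of a vertex $x_Q$ for each $Q\in\mathcal Q$. The edges, for every copy, are as follows.

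| Edge | Weight |
|---|---|
| $e_i=[s,a_i]$ | $8L$ |
| $[a_i,v_P]$ for $i\in P$ | $8L+1$ |
| $[v_P,y]$ | $5L$ |
| $[s,x_Q]$ and $[x_Q,y]$ | $8L$ |
| $[x_Q,z]$ | $6L$ |
| $[x_Q,a_i]$ for $i\notin Q$ | $12L$ |

Call the edges other than the $e_i$ *ordinary*, and call a path $s,a_i,v_P$ *direct*. Any other path from $s$ to $v_P$ has at least three ordinary edges, the first of weight at least $8L$. Its ordinary edges therefore weigh at least $18L$ in total. Also $R_w=16L+1$.

**Assertion 9** *If $J$ is good, then reducing $e_i$ by 1 for each $i\in J$ makes $s$ a center.*

*Proof* The new distance from $s$ to $y$ and to each $v_P$ is $16L$, and all other vertices are nearer. So $s$ has radius $16L$, while $y$ and the $v_P$ have radius at least $16L$. Each $a_i$ is at distance at least $12L$ from every $x_Q$, and hence at least $18L$ from $z$.

For $x_Q$, choose $i\in Q\setminus J$. The vertices $x_Q$ and $a_i$ are not adjacent, and their only common neighbor is $s$. A path between them with three or more edges weighs at least $6L+5L+8L$. So their distance is $16L$. ∎

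**Assertion 10** *Let $0<\sigma\le1/4$, and let the nonnegative weights $w'$ satisfy:*

i) *$w'\le1.025\,w$ on all edges, and $w'\ge0.975\,w$ on ordinary edges;*

ii) *each $v_P$ and each $x_Q$ has a copy whose incident edges each change by at most $\sigma$;*

iii) *$s$ is $\sigma/(17L)$-central under $w'$.*

*Then there are a good set $J$ and a set $J'$ meeting every member of $\mathcal Q$ such that $w'(e_j)-w'(e_i)\ge1-3\sigma$ for all $i\in J$ and $j\in J'$.*

*Proof* Write $R'=R_{w'}$. By i), $R'\le1.025(16L+1)\le17L$. By iii), every vertex has radius at least $R'-\sigma$. Define
$$J=\{i:w'(e_i)\le R'-8L-1+\sigma\},\qquad J'=\{i:w'(e_i)\ge R'-8L-2\sigma\}.$$
The stated inequality holds, and so $J\cap J'=\emptyset$.

Take the copy of $v_P$ given by ii). Paths from $s$ to it that are not direct have $w'$-length at least $0.975\cdot18L>R'$. Hence some $i\in P$ has $w'(e_i)+8L+1-\sigma\le R'$. Thus $J$ meets $P$.

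The ordinary edges of any path from $s$ to $z$ have total original weight at least $14L$, so $R'\ge13.65L$. Take the copy of $x_Q$ given by ii). Every vertex except the $a_i$ with $i\in Q$ is within $w'$-distance $1.025\cdot13L<R'-\sigma$ of it. Hence some $i\in Q$ has
$$R'-\sigma\le d_{w'}(x_Q,a_i)\le8L+\sigma+w'(e_i).$$
Thus $J'$ meets $Q$, and $J$ is good. ∎

With equal costs, conditions i) and ii) hold whenever
$$C(w')\le\min\{L/8,\ \sigma M\}.\tag{16}$$
Indeed, all original weights are at least $5L$, and distinct copies have no incident edge in common. We now make four choices of parameters. The first three start from Set Splitting and use $\sigma=1/4$.

First, take equal costs and no bounds, and fix $0<\delta<1$. Let $m_1$ be the number of edges when $M=1$, so that $|E|\le Mm_1$. Choose $M=(4m_1|I|)^{\lceil1/\delta\rceil}$ and $L=2M$. If a good set exists, then $|E|^{1-\delta}\mathrm{OPT}\le M^{1-\delta}m_1|I|\le M/4$. If none exists, then $\mathrm{OPT}>M/4$ by (16) and Assertion 10.

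Second, take $M=1$, $L=2$ and equal costs. Let $b^-(e_i)=1$, and let all other bounds be $1/4$. Every admissible $w'$ satisfies i) and ii). If a good set exists, the instance is feasible. Otherwise no admissible weights make $s$ $\frac1{136}$-central.

Third, take $M=1$, $L=2$ and no bounds, and fix a positive integer $t$. Let $c^-(e_i)=1$, and let all other unit costs be $4|I|n^t$. Every $w'$ of cost at most $|I|n^t$ satisfies i) and ii). If a good set exists, then $\mathrm{OPT}\le|I|$. Otherwise making $s$ $\frac1{136}$-central costs more than $|I|n^t$.

Fourth, consider the problem of deciding whether some set of at most $k$ elements meets every member of $\mathcal P$. This Hitting Set problem is W[2]-hard with parameter $k$ [16]. Add $k+1$ new elements to $I$, and let $\mathcal Q$ consist of their singletons. Take equal costs, no bounds, and
$$\sigma=\frac1{12(k+1)},\qquad M=24k(k+1),\qquad L=16k,\qquad\varepsilon=\frac{\sigma}{17L}.$$
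A hitting set of size at most $k$ gives $\mathrm{OPT}\le k$. Conversely, suppose that $w'$ makes $s$ $\varepsilon$-central at cost at most $(1+\varepsilon)k$. Then (16) holds, and Assertion 10 gives $J$ and $J'$ with $|J'|\ge k+1$. If also $|J|\ge k+1$, pairing elements of $J$ with elements of $J'$ yields
$$C(w')\ge(k+1)(1-3\sigma)=k+\tfrac34>(1+\varepsilon)k,$$
a contradiction. So $J$ is a hitting set of size at most $k$.

These four reductions prove our last theorem.

**Theorem 5** *Fix $0<\delta<1$ and a positive integer $t$. Unless* P = NP, *no polynomial algorithm can:*

i) *make $s$ an exact center at cost at most $|E|^{1-\delta}\,\mathrm{OPT}$, even with equal costs and no bounds;*

ii) *find admissible weights making $s$ $\frac1{136}$-central in every feasible instance with bounds, even with equal costs; or*

iii) *make $s$ $\frac1{136}$-central at cost at most $n^t\,\mathrm{OPT}$ for arbitrary unit costs, even with no bounds.*

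*Moreover, unless* FPT = W[2], *the guarantee of Theorem 2* i) *cannot be achieved in time $f(\varepsilon)n^{O(1)}$ for any computable $f$, even with equal costs and no bounds.*

## 7 Concluding Remarks

With equal costs and no bounds, the cost of making $s$ an exact center cannot be approximated within $|E|^{1-\delta}$ unless P = NP. Any fixed tolerance on centrality brings the factor down to $1+\varepsilon$, on every undirected network.

The exponent in Theorem 2 is large, and the scheme is not intended for direct computation. We do not know whether its two parts can be combined, that is, whether $s$ can be made $\varepsilon$-central in polynomial time at cost at most OPT. Directed networks also remain open, since Assertions 2 and 3 use the symmetry of distances.
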